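# Structural Preservation for Graph Neural Networks with Global Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Preservation theorems for graph neural networks (GNNs) turn the robustness of a classifier into a finite logical description of it. Those of Wałęga and Cuenca Grau require locality: the prediction at a node must depend on a neighbourhood of bounded radius. This excludes global readout and graph-level prediction.

We remove the locality assumption. A node or graph classifier computed by a GNN with arbitrary aggregation, combination and readout functions is preserved under injective homomorphisms if and only if it is definable in existential-positive first-order logic with inequalities. Over graphs excluding a fixed biclique, it is preserved under embeddings if and only if it is definable in existential first-order logic. Over all graphs, no countable logic captures the classifiers preserved under embeddings. We also correct the local characterisation on undirected graphs.

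The proofs rest on a new well-quasi-order theorem for all finite graphs, in which subgraphs may be rewired without changing the outcome of a fixed number of rounds of colour refinement.

## 1 Introduction

Graph neural networks (GNNs) compute node representations by passing messages along edges. Many architectures also use a *readout*, which aggregates over the whole graph. Graph-level predictions are made in this way, and readout lets a node's prediction depend on arbitrarily distant parts of the input.

Wałęga and Cuenca Grau [18, 19] study GNNs without readout that are preserved under embeddings, injective homomorphisms, or homomorphisms. They describe each such classifier by finitely many trees, and hence by an existential modal formula. Their argument starts by replacing the input with one tree of bounded height, so it depends on locality. They leave graph-level prediction open and list global reasoning as a limitation [19].

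We prove preservation theorems without locality. For node and graph classifiers computed by GNNs with readout, with no assumption on the functions in the layers, we show the following (Theorem 5, Corollary 6, Theorem 7):

- Preservation under **injective homomorphisms** is equivalent to definability in existential-positive first-order logic with inequalities.
- Over $K_{k,k}$-free graphs, for each $k$, preservation under **embeddings** is equivalent to definability in existential first-order logic.
- Over **all graphs**, continuum many inequivalent two-layer classifiers are preserved under embeddings, so the previous restriction cannot be dropped.

For example, a network may compare global counts or test their parity. If its predictions survive the addition of nodes, edges and labels, it nevertheless just searches for one of finitely many subgraphs.

Applying Higman's Lemma to the multiset of all unravellings does not prove this. Consider the property of having two disjoint edges. A GNN with readout decides it by testing whether $\binom{|E|}{2}-\sum_v\binom{\deg v}{2}>0$. It holds in the matching with degrees $(1,1,1,1)$ and fails in the star with degrees $(3,1,1,1)$, although the unravellings of the star contain those of the matching. Our main technical result therefore works with the graphs themselves (Theorem 4):

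- For every $L$, finite labelled graphs are **well-quasi-ordered** by the relation generated by subgraph containment and indistinguishability in $L$ rounds of colour refinement.

The move from modal to first-order formulae has a second reason. On undirected graphs, existential graded modal logic already misses a local classifier that is preserved under injective homomorphisms (Proposition 8). This contradicts two of the three cases of [19, Corollary 8] as stated there. Proposition 9 repairs them.

In summary, we extend the finite descriptions of [19] to non-local node and graph classifiers, and we show where such descriptions cease to exist.

## 2 Related Work

Message passing is bounded by colour refinement [13, 20]. With readout, GNNs capture the two-variable counting logic $\mathrm C^2$ [3], and also first-order properties outside it [9, 11]. Exact characterisations are known when aggregation and readout are both bounded [7]. For first-order classifiers, they are also known when degrees or local aggregation are bounded [9]. We assume neither boundedness nor first-order definability. The closest work is [18, 19], from which we take the question, the strategy of bounding minimal models, and Lemma 3.

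In finite model theory, homomorphism preservation holds for first-order logic [15], even without an increase in quantifier rank [16]. Its analogue for injective homomorphisms fails, by the example of Ajtai and Gurevich for Datalog with inequalities [1]. Preservation under embeddings fails even on planar graphs [2]. Grädel and Rosen [10] showed that two-variable logic has a homomorphism preservation theorem, but no existential preservation theorem within two variables. Our results apply to $\mathrm C^2$ on finite graphs, with additional variables allowed in the resulting formula.

For one round and no labels, colour refinement computes the degree sequence. Chudnovsky and Seymour [6] proved Rao's conjecture that degree sequences are well-quasi-ordered by induced containment of realisations. Hereditary classes determined by degree sequences are studied in [4]. Theorem 4 is incomparable with [6]: it allows labels and any number of rounds, but its induced version excludes a biclique. Our proof uses two established devices, the edge switches of degree-sequence theory and covers of large girth, as used in modal model theory by Otto [14].

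## 3 Background

**Graphs and Graph Relations.** A graph $G=(V,E,\lambda)$ is finite, simple and undirected, with labels $\lambda:V\to\{0,1\}^d$ for a fixed $d$. We write $N(v)$ for the set of neighbours of $v$. A *dart* is an ordered pair of adjacent nodes. A *pointed graph* $(G,v)$ has a distinguished node, which all maps must respect.

A *homomorphism* $f$ preserves edges and satisfies $\lambda(v)\le\lambda(f(v))$ componentwise. We write $G\subseteq H$ if some injective homomorphism from $G$ to $H$ preserves labels exactly. If it also preserves non-edges, it is an *embedding*, and we write $G\subseteq_{\rm ind}H$. A graph is *$K_{k,k}$-free* if, ignoring labels, it has no complete bipartite subgraph with $k$ nodes on each side.

A class $\mathcal C$ is *preserved* under a kind of map if the target of such a map lies in $\mathcal C$ whenever its source does. It is *invariant* under an equivalence relation if it is a union of equivalence classes.

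**Graph Neural Networks.** A *GNN with readout* [3] has $L\ge1$ layers. Each updates the node vectors by

$$\lambda'(v)=\mathsf{comb}\Big(\lambda(v),\ \mathsf{agg}\big(\{\!\{\lambda(w)\}\!\}_{w\in N(v)}\big),\ \mathsf{read}\big(\{\!\{\lambda(w)\}\!\}_{w\in V}\big)\Big),$$

where $\{\!\{\cdot\}\!\}$ denotes a multiset. The three functions are arbitrary and may differ between layers. A *node classifier* applies a Boolean-valued function to the final vector of the distinguished node. A *graph classifier* applies one to the multiset of all final vectors. A node classifier is *local* if all its readout functions are constant.

**Logical Expressiveness.** We identify a classifier with the class it accepts. A class is *definable* in a logic if it is the class of models of a formula. The formula has one free variable for pointed graphs and none for graphs. In a statement made *over $K_{k,k}$-free graphs*, preservation and definability refer to those graphs only.

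## 4 A Toolkit for Non-Local Classifiers

### 4.1 Colour Refinement

The following equivalence takes the place of unravelling.

**Definition 1.** Let $c_0(v)=\lambda(v)$ and $c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w)\}\!\}_{w\in N(v)}\big)$. We write $G\equiv_LH$ if some bijection between the node sets preserves $c_L$. For pointed graphs, the bijection must also match the distinguished nodes.

**Proposition 2.** *Every node or graph classifier computed by an $L$-layer GNN with readout is invariant under $\equiv_L$.*

This is standard. If $G\equiv_LH$, an induction on $t\le L$ shows that nodes of either graph with equal $c_t$ have equal vectors after $t$ layers. At each step, the bijection makes the two readouts agree.

### 4.2 Logics

We use first-order logic with equality, the edge relation, and a unary predicate for each label component. The fragment $\exists\mathrm{FO}$ is built from atoms and negated atoms using $\wedge,\vee,\exists$. In $\exists^+\mathrm{FO}(\ne)$, only equalities may be negated.

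Graded modal logic $\mathcal{GML}$ has propositions $p_1,\dots,p_d$, Boolean connectives, and formulae $\Diamond^{\ge n}\varphi$ stating that at least $n$ neighbours satisfy $\varphi$. As in [19], $\exists\mathcal{GML}$ negates propositions only, and $\exists^+\mathcal{GML}$ has no negation. The fragment $\exists^+\mathcal{ML}$ of the latter uses only $\Diamond=\Diamond^{\ge1}$. The global formula $\mathsf E\varphi$ states that some node satisfies $\varphi$. All logics include $\top$ and $\bot$.

### 4.3 Well-quasi-orders

A quasi-order $\preceq$ is a *well-quasi-order* (wqo) if every infinite sequence has terms $a_i\preceq a_j$ with $i<j$. Every subset of a wqo then has a *finite basis*: finitely many members such that each member lies above one of them. We use the following consequence of Higman's Lemma; see also Ding [8].

**Lemma 3** ([19, Theorem 4]). *Rooted trees of bounded height, with labels from a finite set, are well-quasi-ordered by root-preserving embeddings.*

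### 4.4 A New Well-Quasi-Ordering Result for Graphs

Subgraph containment is not a wqo, since the cycles form an antichain. However, a long cycle is $\equiv_L$-equivalent to a disjoint union of shorter ones. We show that rewiring of this kind destroys every infinite antichain.

**Theorem 4.** *Let $L\ge1$ and let $G_1,G_2,\dots$ be an infinite sequence of graphs.*

*(a) There are an index $i$ and graphs $H_1,\dots,H_6$ such that, for infinitely many $j$,*

$$G_i\subseteq H_1\equiv_LH_2\subseteq H_3\equiv_LH_4\subseteq H_5\equiv_LH_6\subseteq G_j.$$

*(b) If all $G_j$ are $K_{k,k}$-free, the same holds with $\subseteq_{\rm ind}$ in place of $\subseteq$, and with $K_{k,k}$-free graphs $H_1,\dots,H_6$.*

In particular, the quasi-order generated by $\subseteq$ and $\equiv_L$ is a wqo. The theorem says more, because a single graph $H_6$ serves infinitely many $j$. This is what bounds the number of minimal models.

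The idea is to cut every edge outside a bounded set $S$ of nodes. For an edge $uv$, we build a fresh edge $u'v'$ whose ends have the same colours as $u$ and $v$. We then replace these two edges by $uv'$ and $u'v$. Outside $S$ only a forest of bounded height remains, so Lemma 3 applies.

Two requirements conflict here. The added material must be obtainable from the later graphs $G_j$, which may force it to attach to $S$. But attaching to $S$ changes the colours being copied, so that more material is needed. We use compactness to choose an ordered set $S$ and attachment rules that meet the first requirement and make this feedback terminate.

### 4.5 Preservation Theorems

**Theorem 5.** *Let $\mathcal C$ be a class of graphs, or of pointed graphs, that is invariant under $\equiv_L$ for some $L\ge1$.*

1. *$\mathcal C$ is preserved under injective homomorphisms if and only if it is definable in $\exists^+\mathrm{FO}(\ne)$.*
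2. *For every $k$, over $K_{k,k}$-free graphs, $\mathcal C$ is preserved under embeddings if and only if it is definable in $\exists\mathrm{FO}$.*
3. *$\mathcal C$ is preserved under homomorphisms if and only if it is definable by a positive Boolean combination of formulae $\mathsf E\varphi$ and, in the pointed case, $\varphi$. Here $\varphi$ ranges over $\exists^+\mathcal{ML}$-formulae of depth at most $L$.*

Parts 1 and 2 are the contribution. Part 3 is much easier and is in the spirit of [10, 16]. We include it to cover all three relations of [19].

By Proposition 2, the theorem applies to GNNs with readout. It also applies to $\mathrm C^2$, since every $\mathrm C^2$-classifier is computed by such a GNN [3].

**Corollary 6.** *The equivalences of Theorem 5 hold for every node or graph classifier computed by an $L$-layer GNN with readout. Parts 1 and 2 hold for every $\mathrm C^2$-definable classifier.*

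## 5 Limits of the Preservation Theorems

The bound on the number of rounds is necessary. The property "some node labelled $p_1$ is reachable from $v$" is determined by the sequence of all colours $c_t(v)$ and is preserved under homomorphisms. It has paths of every length as minimal models.

The restriction to biclique-free graphs in part 2 cannot be dropped either, whatever countable logic replaces $\exists\mathrm{FO}$.

**Theorem 7.** *For $d\ge2$, there are $2^{\aleph_0}$ pairwise inequivalent classifiers that are computed by two-layer GNNs with readout and are preserved under embeddings.*

Like the construction in [11], the proof uses orders that can be recovered from degrees. By contrast, Proposition 9 below implies that only countably many local classifiers are preserved under embeddings.

Finally, the first-order fragments in parts 1 and 2 cannot be replaced by the modal ones of [19].

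**Proposition 8.** *Some local three-layer classifier is preserved under injective homomorphisms, and hence under embeddings, but is not definable in $\exists\mathcal{GML}$. It remains undefinable when global counting modalities are added.*

Thus the cases of embeddings and injective homomorphisms in [19, Corollary 8] fail on undirected graphs. The unravelling used there contains backtracking walks, so reading it as an undirected tree gives inner nodes one neighbour too many. The example does not affect the version for directed Kripke models [18].

To repair the statement, use the *non-backtracking semantics*. Here $\Diamond^{\ge n}$ ignores the node from which the evaluation has just arrived, while outermost modalities count all neighbours.

**Proposition 9.** *Local $L$-layer classifiers preserved under embeddings have the same expressiveness as $\exists\mathcal{GML}$-formulae of depth at most $L$ under the non-backtracking semantics. The same holds for injective homomorphisms and $\exists^+\mathcal{GML}$.*

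## 6 Conclusion

Finite descriptions of structurally preserved GNN classifiers do not require locality. A bounded number of rounds suffices for injective homomorphisms on all graphs, and for embeddings on biclique-free graphs. For embeddings on all graphs, finite descriptions need not exist. This answers the question about graph-level prediction in [19] for each of its three relations.

**Limitations.** The proof is non-constructive and gives no bound on the size of the formula. We do not give a syntax for exactly those existential formulae that GNNs with readout compute. Theorem 7 uses unrestricted readout functions, and we leave open whether sum-and-ReLU networks satisfy the embedding theorem on all graphs.

# Technical Appendix

## A Proofs for Section 4.4

We prove cases (a) and (b) of Theorem 4 together. If one isomorphism type occurs infinitely often in the sequence, the theorem is trivial. We therefore assume that the sizes of the $G_j$ tend to infinity.

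Section A.1 extracts finitely many attachment rules from a limit of the sequence. Section A.2 uses them to cut graphs into shallow trees. Section A.3 recovers the added material from the sequence, and Section A.4 assembles the chain.

### A.1 The Limit Graph

Equip each $G_j$ with a linear order. Fix a non-principal ultrafilter on the indices; "almost all $j$" refers to it. Let $X$ be the ultraproduct, which is an infinite ordered graph. We use Łoś's theorem and the fact that $X$ is $\aleph_1$-saturated [5].

Let $A=\{s_1,s_2,\dots\}$ be a countable elementary substructure of $X$, enumerated without repetition. From now on, formulae may have parameters in $A$, and *type* means complete type over $A$. Fixing a representing sequence for each $s_n$ interprets these formulae in every $G_j$. For a formula or type $q(x,y)$, let $q(b,X)$ be the set of $c\in X$ such that $(b,c)$ satisfies $q$.

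We need four facts.

- **(F1)** If a definable set is covered by definable sets, with countably many parameters from $X$ in total, then finitely many of them cover it.
- **(F2)** A formula satisfiable in $X$ is satisfied by a tuple from $A$. Consequently, a finite set definable over $A$ is contained in $A$.
- **(F3)** For a type $q(x,y)$, the size of $q(b,X)$, taken in $\mathbb N\cup\{\infty\}$, depends only on the type of $b$. If it is finite, some $\psi\in q$ satisfies $\psi(b',X)=q(b',X)$ for all $b'$ of the same type as $b$.
- **(F4)** In case (b), every $b\in X\setminus A$ has fewer than $k$ neighbours in $A$.

Fact (F1) is saturation and (F2) is elementarity. For (F3), suppose that $q(b,X)$ is finite. This set and the sets $\neg\varphi(b,X)$, for $\varphi\in q$, cover $X$. By (F1), some $\psi\in q$ has $\psi(b,X)=q(b,X)$. The type of $b$ records the size of $\psi(b,X)$ and each inclusion $\psi(b,X)\subseteq\varphi(b,X)$, which gives (F3). For (F4), any $k$ neighbours of $b$ in $A$ would have infinitely many common neighbours by (F2), whereas $X$ is $K_{k,k}$-free.

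Let $\mathcal T$ be the set of types of darts with both ends outside $A$. For $p\in\mathcal T$, let $\bar p$ be the type of the reversed dart. A *state* is a pair $\sigma=(p,t)$ with $p\in\mathcal T$ and $0\le t<L$. We call $t$ its *level*.

The next lemma gives each state a formula describing darts that a dart of type $p$ can imitate to depth $t$.

**Lemma 10.** *Each state $\sigma=(p,t)$ can be assigned a formula $\theta_\sigma(x,y)\in p$, a number $m_\sigma$, a set $K_\sigma\subseteq\{s_1,\dots,s_{m_\sigma}\}$, and a finite set $Q_\sigma$ of states of level $t-1$ (empty if $t=0$), so that the following hold whenever $(b_0,b)$ has type $p$ and $(a_0,a)$ satisfies $\theta_\sigma$ in $X$.*

- **(S1)** *The nodes $a$ and $b$ have the same label, both are adjacent to all of $K_\sigma$, and $a\notin\{s_1,\dots,s_{m_\sigma}\}$. In case (b), $K_\sigma=N(b)\cap A$.*
- **(S2)** *$m_\tau\le m_\sigma$ for all $\tau\in Q_\sigma$.*
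- **(S3)** *If $t\ge1$, every $z\in N(a)\setminus K_\sigma$ satisfies $\theta_\tau(a,z)$ for some $\tau\in Q_\sigma$.*
- **(S4)** *For $\tau=(q,t-1)\in Q_\sigma$, either $q(b,X)$ is infinite or $|\theta_\tau(a,X)\setminus\{a_0\}|\le|q(b,X)\setminus\{b_0\}|$.*
- **(S5)** *If $p(b_0,X)$ is finite, it equals $\theta_\sigma(b_0,X)$.*

*Proof.* We use induction on $t$. Fix $(b_0,b)$ of type $p$.

If $t=0$, start with $K_\sigma=Q_\sigma=\emptyset$. If $t\ge1$, then $N(b)$ is covered by the singletons $\{s\}$ with $s\in N(b)\cap A$, together with the sets $\theta_{(q,t-1)}(b,X)$, where $q$ is the type of $(b,c)$ for some $c\in N(b)\setminus A$. Take a finite subcover by (F1). Let $K_\sigma$ and $Q_\sigma$ consist of the nodes $s$ and the states $(q,t-1)$ that it uses.

In case (b), for every $t$, enlarge $K_\sigma$ to $N(b)\cap A$, which is finite by (F4). Choose $m_\sigma$ so that $K_\sigma\subseteq\{s_1,\dots,s_{m_\sigma}\}$ and (S2) holds. Let $\theta_\sigma(x,y)$ be the conjunction of the following:

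1. $y$ has label $\lambda(b)$, is adjacent to $x$ and to all of $K_\sigma$, and is none of $s_1,\dots,s_{m_\sigma}$;
2. if $t\ge1$: every neighbour $z$ of $y$ lies in $K_\sigma$ or satisfies $\theta_\tau(y,z)$ for some $\tau\in Q_\sigma$;
3. for each $\tau=(q,t-1)\in Q_\sigma$ with $q(b,X)$ finite: at most $|q(b,X)\setminus\{b_0\}|$ nodes $z\ne x$ satisfy $\theta_\tau(y,z)$;
4. if $p(b_0,X)$ is finite: the formula $\psi\in p$ given by (F3).

The pair $(b_0,b)$ satisfies all conjuncts, the third by (S5) for $\tau$. Hence $\theta_\sigma\in p$, and (S1)–(S5) hold for this pair. They hold for every other pair of type $p$ by (F3), since whether $b_0\in q(b,X)$ depends only on $p$. ∎

The darts of $X$ are covered by the formulae $x=s$ and $y=s$, for $s\in A$, together with the formulae

$$\theta_{(p,L-1)}(x,y)\wedge\theta_{(\bar p,L-1)}(y,x),\qquad p\in\mathcal T.\tag{1}$$

By (F1), there are a finite $\mathcal T_0\subseteq\mathcal T$ and a set $S=\{s_1,\dots,s_m\}$ such that every dart with both ends outside $S$ satisfies (1) for some $p\in\mathcal T_0$.

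Let $\Sigma$ be the least set that contains $(p,L-1)$ and $(\bar p,L-1)$ for all $p\in\mathcal T_0$, and includes $Q_\sigma$ whenever it contains $\sigma$. It is finite. Increase $m$ so that $m\ge m_\sigma$ for all $\sigma\in\Sigma$, and fix linear orders on $\mathcal T_0$ and $\Sigma$. Define the *rank* of a node by $\mathrm{rk}(s_n)=n$ for $n\le m$, and $\mathrm{rk}(v)=m+1$ for $v\notin S$.

A *decorated graph* is a finite graph $G$ whose nodes include $S$, with an orientation of the edges of $G-S$ and a set $R_\sigma$ of darts for each $\sigma\in\Sigma$, such that

$$(u,v)\in R_\sigma\quad\text{implies}\quad\mathrm{rk}(v)>m_\sigma.\tag{2}$$

We decorate each finite induced subgraph of $X$ containing $S$ by orienting edges along the linear order and letting $R_\sigma$ consist of the darts that satisfy $\theta_\sigma$ in $X$. Condition (2) follows from (S1).

We decorate $G_j$ in the same way, evaluating $\theta_\sigma$ in $G_j$. For almost all $j$, the parameters $s_1,\dots,s_m$ denote distinct nodes, they induce the same labelled graph as in $X$, and (2) holds. We discard all other indices.

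### A.2 Cutting a Graph into Shallow Trees

Let $G$ be any decorated graph, and call its nodes *old*. We extend $G$ to a graph $G^+$ by adding nodes called *copies*. To make the construction total, we allow a *dummy state* at each level, with $m_\sigma=0$ and $K_\sigma=Q_\sigma=\emptyset$.

Each copy $x$ has an *original* $o(x)$, a *parent* $\pi(x)$, and a state $\sigma(x)$. The original may itself be a copy. The level of $x$ is that of its state. On creation, $x$ receives the label of $o(x)$, an edge to $\pi(x)$, and an edge to each node of

$$K(x)=K_{\sigma(x)}\cap N(o(x))\subseteq S.$$

The darts on these new edges are decorated as follows. If $\sigma(x)$ is a dummy state, they belong to no $R_\tau$. If $\sigma(x)=(p,t)$, take $(b_0,b)$ of type $p$. A new dart belongs to $R_\tau$ exactly when its image under $\pi(x)\mapsto b_0$, $x\mapsto b$, $s\mapsto s$ satisfies $\theta_\tau$. This depends only on $p$, and it maintains (2).

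Copies are created by two rules.

- **(C1)** For each edge of $G-S$, oriented from $u$ to $v$, create two *roots*: $[u,v]$ with original $v$, and $[v,u]$ with original $u$. Each is the parent of the other. Their states are $(p,L-1)$ and $(\bar p,L-1)$ respectively, for the first $p\in\mathcal T_0$ with $(u,v)\in R_{(p,L-1)}$ and $(v,u)\in R_{(\bar p,L-1)}$. If there is no such $p$, both get the dummy state of level $L-1$.
- **(C2)** Let $x$ be a copy of level $t\ge1$. For each neighbour $z$ of $o(x)$, old or not, with $z\notin K(x)\cup\{o(\pi(x))\}$, create a *child* $[x,z]$ with original $z$ and parent $x$. Its state is the first $\tau\in Q_{\sigma(x)}$ with $(o(x),z)\in R_\tau$. If there is no such $\tau$, it gets the dummy state of level $t-1$.

Apply each instance of a rule once, in an order in which every applicable instance is eventually applied. No step changes an edge or a decoration between existing nodes. So, identifying copies with their names, the result $G^+$ does not depend on the order, and $G\subseteq_{\rm ind}G^+$. We have yet to show that $G^+$ is finite.

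The copies induce a forest. Each of its trees has two adjacent roots and diameter at most $2L-1$. The *ancestors* of a copy $x$ are $x,\pi(x),\dots$, up to and including the first root reached.

If $y$ has a non-dummy state, then $(o(\pi(y)),o(y))\in R_{\sigma(y)}$. Hence (2) and (S2) give:

$$\text{if }s_n\in K(x)\text{ and }y\text{ is an ancestor of }x\text{, then }\ \mathrm{rk}(o(y))>m_{\sigma(y)}\ge m_{\sigma(x)}\ge n.\tag{3}$$

In particular, $o(\pi(x))\notin K(x)$. For a root $x$, this holds because $o(\pi(x))\notin S$.

Extend $o$ by the identity on old nodes. The neighbours of a copy $x$ are its parent, its children, and the nodes of $K(x)$. Therefore:

$$o\text{ maps }N(x)\text{ injectively into }N(o(x))\text{, and onto it if }x\text{ has level at least }1.\tag{4}$$

Let $\beta(x)$ be the old node reached from $x$ by iterating $o$. It exists because originals are created before their copies. By (4), $\deg x\le\deg\beta(x)$.

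Define the *support* of a node by $\mathrm{supp}(v)=\{v\}$ for old $v$, by $\mathrm{supp}([u,v])=\{u,v\}$ for roots, and by $\mathrm{supp}([x,z])=\mathrm{supp}(x)\cup\mathrm{supp}(z)$ for children.

**Lemma 11.** *The graph $G^+$ is finite, and every support has size at most $D=(L+1)^{m+1}$.*

*Proof.* We first extend (3) from $o$ to $\beta$.

**Claim 1.** If $s_n\in K(x)$ and $y$ is an ancestor of $x$, then $\mathrm{rk}(\beta(y))>n$.

We use induction on the time at which $x$ is created. If $o(y)$ is old, the claim is (3). Suppose that $o(y)$ is a copy.

Let $x_0,\dots,x_r=x$ be the ancestors of $x$, starting at the root. By (4), the walk $o(x_0),\dots,o(x_r),s_n$ is non-backtracking, that is, it never reverses its previous step. Both its ends are old, and by (3) all its nodes have rank at least $n$.

Consider a maximal segment of this walk that consists of copies and contains $o(y)$. As a non-backtracking walk in a forest, it is a path, say with ends $z$ and $z'$. So $o(y)$ is an ancestor of $z$ or of $z'$. Each of $z,z'$ is adjacent to an old node of the walk. That node lies in $S$, since copies have no other old neighbours, and it has rank at least $n$. Moreover, $z$ and $z'$ are originals of ancestors of $x$, so they were created before $x$. The inductive hypothesis gives $\mathrm{rk}(\beta(y))=\mathrm{rk}(\beta(o(y)))>n$.

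**Claim 2.** If $y\in N(x)$, then $\mathrm{supp}(y)\subseteq\mathrm{supp}(x)\cup\mathrm{supp}(z)$ for some $z\in N(\beta(x))$.

If $x$ is old, take $z=y$. If $x$ is a copy, each of its three kinds of neighbour satisfies $\mathrm{supp}(y)\subseteq\mathrm{supp}(x)\cup\mathrm{supp}(o(y))$. Also $o(y)\in N(o(x))$ and $\mathrm{supp}(o(x))\subseteq\mathrm{supp}(x)$. The claim follows by induction on the creation time of $x$.

**Claim 3.** For $1\le n\le m+1$, every old node of rank at least $n$ has finitely many neighbours in $G^+$, and their supports have size at most $D_n=(L+1)^{m+1-n}$.

We use downward induction on $n$. Old nodes of rank $m+1$ have only old neighbours.

Let $n\le m$, and let $x$ be a copy adjacent to $s_n$. By Claim 1, the inductive hypothesis applies to $\beta(y)$ for every ancestor $y$ of $x$. Thus $x$ is reached from one of finitely many roots in at most $L-1$ steps through nodes of finite degree. Only finitely many copies can be reached in this way. By Claim 2, each step adds at most $D_{n+1}$ nodes to the support. Hence $|\mathrm{supp}(x)|\le2+(L-1)D_{n+1}\le D_n$, which proves Claim 3.

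Claim 3 with $n=1$ covers all old nodes. The argument of the last paragraph therefore applies to every copy. It shows that there are finitely many copies, with supports of size at most $(L+1)D_1=D$. ∎

We obtain $G^\times$ from $G^+$ by one switch for each edge $uv$ of $G-S$. Delete $uv$ and the edge between $[u,v]$ and $[v,u]$. Then join $u$ to $[u,v]$, and $v$ to $[v,u]$.

**Lemma 12.** *The following hold for every decorated graph $G$.*

1. *$G^+\equiv_LG^\times$, witnessed by the identity map.*
2. *Each component of $G^\times-S$ is a tree with exactly one old node. Rooted at that node, it has height at most $L$.*
3. *If $P$ is an induced decorated subgraph of $G$ containing $S$, then $P^\times$ is the subgraph of $G^\times$ induced by the nodes with support in $P$.*
4. *In case (b), if $G$ is $K_{k,k}$-free, then so are $G^+$ and $G^\times$.*

*Proof.* (1) In $G^+$ we have $c_t(x)=c_t(o(x))$ whenever $t$ is at most the level of the copy $x$. This follows from (4) by induction on $t$, since each neighbour of $x$ is either fixed by $o$ or has level at most one below that of $x$.

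So $[u,v]$ and $v$ have the same colour $c_{L-1}$ in $G^+$, as do $[v,u]$ and $u$. The switches therefore leave unchanged, at every node, the multiset of these colours among its neighbours. Since $c_{L-1}$ determines all earlier colours, an induction on $t\le L$ shows that $c_t$ is the same in both graphs.

(2) The component of an old node $u\notin S$ consists of $u$, the roots $[u,v]$, and their descendants.

(3) Whether a copy is created, and which state, edges and decorations it receives, depends only on $S$ and on earlier nodes whose supports lie in its own. By induction on names, $P^+$ is the subgraph of $G^+$ induced by the nodes with support in $P$. A switch affects an edge between two such nodes exactly when $u,v\in P$.

(4) We use the following observation, in which labels play no role.

> $(\ast)$ Let $H$ consist of old nodes, which include $S$ and induce a $K_{k,k}$-free graph, and further nodes with fewer than $k$ neighbours in $S$ each. Let $f$ be a homomorphism from $H$ that is injective on $N(y)$ for all $y\notin S$. Then $f$ maps every $K_{k,k}$ in $H$ onto a $K_{k,k}$.

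Indeed, if one side of the biclique lay in $S$, the other would consist of old nodes, which is impossible. So each side lies in the neighbourhood of a node outside $S$, and $f$ is injective on it. The two images are disjoint because graphs have no loops.

By (F4), $|K(x)|<k$ for every copy $x$. By (4), $(\ast)$ applies to $o:G^+\to G^+$. Iterating $o$ would take a $K_{k,k}$ in $G^+$ to one in $G$, so there is none. The switches do not change the multiset of $o$-images of any neighbourhood. Hence $(\ast)$ also applies to $o:G^\times\to G^+$. ∎

### A.3 Recovering the Added Material

In this subsection, $P$ is a finite induced subgraph of $X$ whose node set contains $S$ and lies in $A$. It carries the decoration from $X$.

**Lemma 13.** *There is a map $h:P^+\to X$ that preserves edges and exact labels, fixes $P$, sends all copies outside $A$, and is injective on $N(x)$ for every copy $x$. In case (b), $K(x)=N(h(x))\cap A$ for every copy $x$.*

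*Proof.* We define $h$ as the identity on $P$ and extend it in order of creation. We maintain two conditions for each copy $x$ in the part built so far.

- **(H1)** The state of $x$ is not a dummy, and $(h(\pi(x)),h(x))$ has the type specified by it.
- **(H2)** The map $h$ is injective on $N(x)$.

By (H1) and (S1), $h$ preserves edges and sends copies outside $A$. By the way new darts are decorated, a dart lies in $R_\tau$ exactly when its image satisfies $\theta_\tau$.

*Rule (C1).* Every dart of $P-S$ satisfies (1) for some member of $\mathcal T_0$, so the rule selects a type $p$. Take $(b_0,b)$ of type $p$, and put $h([v,u])=b_0$ and $h([u,v])=b$. Both conditions hold, since $b_0,b\notin A$.

*Rule (C2).* Suppose that $y=[x,z]$ is created and that $\sigma(x)=\sigma=(p,t)$. Put

$$a_0=h(o(\pi(x))),\qquad a=h(o(x)),\qquad b_0=h(\pi(x)),\qquad b=h(x).$$

Then $(a_0,a)$ satisfies $\theta_\sigma$, and $(b_0,b)$ has type $p$.

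The node $h(z)$ is a neighbour of $a$. It is not in $K_\sigma$, for otherwise $z$ would be old and $z=h(z)\in K(x)$. By (S3), $y$ receives a non-dummy state $\tau=(q,t-1)$.

Let $Z$ be the set of originals of the children of $x$ in state $\tau$ created so far, including $y$. Then $Z\subseteq N(o(x))\setminus\{o(\pi(x))\}$ and $h(Z)\subseteq\theta_\tau(a,X)$. We claim that

$$|Z|\le|q(b,X)\setminus\{b_0\}|.$$

This is clear if $q(b,X)$ is infinite. Otherwise, by (S4), it suffices to show that $h$ is injective on $Z\cup\{o(\pi(x))\}$. There are two cases.

- If $o(x)$ is a copy, this follows from (H2).
- If $o(x)$ is old, then $a\in A$. The set $\theta_\tau(a,X)$ is finite by (S4), so it lies in $A$ by (F2). Hence $Z$ consists of old nodes, and an old node is the only preimage of its image.

We can therefore choose $h(y)\in q(b,X)\setminus\{b_0\}$ different from the images of the earlier children in state $\tau$. It differs from the images of children in other states, because they form darts of other types with $b$. It is not in $K(x)$, because it lies outside $A$. So (H1) and (H2) are maintained.

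It remains to check the labels and the last assertion, both by induction on creation time. By (S1),

$$\lambda(x)=\lambda(o(x))=\lambda(h(o(x)))=\lambda(h(x)).$$

In case (b), $o(x)$ and $h(o(x))$ have the same neighbours in $S$, by induction or because $P$ is induced. By (S1), these neighbours include $K_{\sigma(x)}$. Hence $K(x)=K_{\sigma(x)}=N(h(x))\cap A$. ∎

The map $h$ may identify distant copies. One more rewiring separates them.

**Lemma 14.** *There are graphs $H_5,H_6$ with $P^+\subseteq H_5\equiv_LH_6\subseteq G_j$ for almost all $j$. In case (b), both containments are induced and both graphs are $K_{k,k}$-free.*

*Proof.* If $P^+$ has no copies, take $H_5=H_6=P$ and use Łoś's theorem. Otherwise, let $B$ be the subgraph of $X$ induced by the images of the copies under $h$. It is finite and disjoint from $A$.

Orient the edges of $B$ and consider the free group they generate. Free groups are residually finite, so it has a finite quotient $\Gamma$ in which no non-empty reduced word of length at most $2L$ is trivial. Form a graph on $B\times\Gamma$ by joining $(b,g)$ to $(b',ge)$ for every edge $e$ from $b$ to $b'$. The projection to $B$ is bijective on neighbourhoods. A cycle spells a reduced word that is trivial in $\Gamma$, so it has length greater than $2L$.

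Let $B_5$ be a disjoint union of such graphs, one for each tree of copies in $P^+$. All fibres of its projection to $B$ have the same size $n$. Let $B_6$ consist of $n$ disjoint duplicates of $B$, on the same node set and with the same projection.

For $\ell\in\{5,6\}$, form $H_\ell$ from the disjoint union of $P$ and $B_\ell$. Give each node above $b\in B$ the label of $b$, and join it to $N(b)\cap S$. Let $\rho$ be the projection, extended by the identity on $P$.

*The equivalence.* For each node $y$, the multiset of $\rho$-images of its neighbours depends only on $\rho(y)$ and is the same in $H_5$ and $H_6$. By induction, so is each colour $c_t(y)$. Hence $H_5\equiv_LH_6$.

*The first containment.* On each tree of copies, lift $h$ along $\rho$ to the part of $B_5$ reserved for that tree. Since $h$ is injective on neighbourhoods of copies, paths in the tree become non-backtracking walks. They have length at most $2L-1$, and $B_5$ has no cycle of length at most $2L$. So the lift is injective and preserves non-edges.

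Since $K(x)\subseteq N(h(x))\cap S$, the lifts and the identity on $P$ witness $P^+\subseteq H_5$. In case (b), this inclusion of sets is an equality, so the map is an embedding.

*The second containment.* Start with the node set $F$ of $P$. By (F2), $A\setminus F$ contains a duplicate of $B$ with the same labels, the same internal edges, and the same adjacency to $F$ as $B$. Add it to $F$ and repeat, $n$ times in all. This gives $H_6\subseteq X$.

In case (b), the nodes of $B$ have no neighbours in $A\setminus S$, by Lemma 13. So no additional edges appear, and $H_6\subseteq_{\rm ind}X$. In either case, Łoś's theorem transfers the containment to almost all $G_j$.

*Bicliques.* In case (b), $X$ is $K_{k,k}$-free, and hence so is $H_6$. So is $H_5$, by $(\ast)$ applied to $\rho:H_5\to X$. ∎

### A.4 Proof of Theorem 4

Encode each $G_j^\times$ as a rooted tree. Extend the label of each node by its set of neighbours in $S$, delete $S$, and add a new root, with a fixed label, adjacent to all remaining old nodes. By Lemma 12(2), the result is a tree of height at most $L+1$, with labels from a fixed finite set.

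The set $S$ induces the same graph in every $G_j^\times$. So an embedding between two encodings, extended by the identity on $S$, gives an embedding between the encoded graphs.

By Lemma 3, the encodings have a finite basis. Whenever finitely many sets cover a member of an ultrafilter, one of them belongs to it. Hence there is an index $i$ such that

$$G_i^\times\subseteq_{\rm ind}G_j^\times\quad\text{for almost all }j.$$

For each such $j$, let $P_j$ be the decorated subgraph of $G_j$ induced by $S$ and the supports of the nodes in the image of this embedding. By Lemma 12(3), $G_i^\times\subseteq_{\rm ind}P_j^\times$. By Lemma 11, $P_j$ has at most $m+D\,|V(G_i^\times)|$ nodes, a bound independent of $j$.

Thus, up to isomorphisms fixing $S$, one decorated graph $P$ equals $P_j$ for almost all $j$. Having $P$ as an induced decorated subgraph, with $S$ fixed, is a first-order property with parameters in $A$. By Łoś's theorem and (F2), we may take $P$ to be a subgraph of $X$ as in Section A.3.

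Lemmas 12(1) and 14 now give, for almost all $j$ and hence for infinitely many,

$$G_i\subseteq_{\rm ind}G_i^+\equiv_LG_i^\times\subseteq_{\rm ind}P^\times\equiv_LP^+\subseteq H_5\equiv_LH_6\subseteq G_j.$$

In case (b), the last two containments are induced, and all graphs in the chain are $K_{k,k}$-free, by Lemmas 12(4) and 14. ∎

## B Proofs for Section 4.5

We prove the three parts of Theorem 5 in turn. In each part, a routine induction shows that formulae of the stated form are preserved, so only the converse needs proof.

Theorem 4 also holds for pointed graphs. To see this, mark the distinguished node with an additional label component. The number of marked nodes cannot decrease along the chain, and it is one at both ends. So every $H_\ell$ has exactly one marked node, and every step respects it. Colours computed with the mark refine those computed without it.

### B.1 Preservation Under Injective Homomorphisms

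Suppose that $\mathcal C$ has infinitely many pairwise non-isomorphic $\subseteq$-minimal members $G_1,G_2,\dots$. Take the chain from Theorem 4(a). Membership in $\mathcal C$ passes along it, so $H_6\in\mathcal C$. Since $H_6\subseteq G_j$ for infinitely many $j$, minimality makes all these $G_j$ isomorphic to $H_6$. This is a contradiction.

Hence $\mathcal C$ has finitely many minimal members $F_1,\dots,F_r$, and every member contains one of them. By preservation, $\mathcal C$ consists exactly of the targets of injective homomorphisms from $F_1,\dots,F_r$.

For each $F_\ell$, take one variable per node. State that the variables are pairwise distinct and have the edges and positive labels of $F_\ell$. Quantify all variables existentially, except that of the distinguished node. The disjunction of these formulae is in $\exists^+\mathrm{FO}(\ne)$ and defines $\mathcal C$. ∎

### B.2 Preservation Under Embeddings

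Apply the same argument to the $\subseteq_{\rm ind}$-minimal $K_{k,k}$-free members of $\mathcal C$, using Theorem 4(b). All graphs in the chain are $K_{k,k}$-free, so preservation is needed only among such graphs. There are therefore finitely many minimal members. Describing their non-edges and negative labels as well yields the required $\exists\mathrm{FO}$-formula. ∎

### B.3 Preservation Under Homomorphisms

Take $F_1,\dots,F_r$ from Section B.1. Run the construction of Section A.2 on each $F_\ell$ with $S$, $\mathcal T_0$ and $\Sigma$ empty, so that all states are dummies. Then all originals are old, and $o:F_\ell^\times\to F_\ell$ is a homomorphism. Also $F_\ell\subseteq F_\ell^+\equiv_LF_\ell^\times$, so $F_\ell^\times\in\mathcal C$.

Thus $\mathcal C$ consists of the targets of homomorphisms from the forests $F_\ell^\times$. Their trees have height at most $L$, and the distinguished node, if there is one, is a root.

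For a rooted tree $T$, let $\chi_T$ be the conjunction of the propositions true at its root and the formulae $\Diamond\chi_{T'}$ for its immediate subtrees $T'$. It holds at $v$ exactly when $T$ maps homomorphically with its root sent to $v$. A forest is described by the conjunction of $\mathsf E\chi_T$ over its trees, omitting $\mathsf E$ for the tree of the distinguished node. The disjunction over $\ell$ defines $\mathcal C$. ∎

## C Proofs for Section 5

**Proof of Theorem 7.** Fix three distinct labels $a,b,c$. Let $\mathcal H$ be the class of graphs with these labels that satisfy two conditions:

- every edge joins a $b$-node to an $a$-node or a $c$-node;
- the sets of $a$-neighbours of the $b$-nodes form a chain under inclusion, and so do their sets of $c$-neighbours.

This class is closed under induced subgraphs.

Suppose that $G\in\mathcal H$ and $G\equiv_1G'$. We claim that the witnessing bijection is an isomorphism. It preserves the number of neighbours of each label, so it suffices to show that a bipartite graph with nested neighbourhoods is determined by the degrees of its nodes.

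Consider the part between the $a$-nodes and the $b$-nodes. If either side is empty, there is nothing to prove. Otherwise, either some $a$-node has degree zero, or a $b$-node with largest neighbourhood is adjacent to all $a$-nodes. In both cases the degree of that node determines its edges. Delete it and use induction.

For a permutation $\alpha$ of $\{1,\dots,n\}$, let $G_\alpha\in\mathcal H$ have nodes $a_i,b_i,c_i$ for $i\le n$. Join $b_i$ to $a_j$ if $j\le i$, and to $c_j$ if $j\le\alpha(i)$.

Suppose that an embedding of $G_\alpha$ into $G_{\alpha'}$ sends $b_i$ to $b_{f(i)}$. If $i<i'$, some $a$-node is adjacent to $b_{i'}$ but not to $b_i$, so $f(i)<f(i')$. Likewise, $\alpha(i)<\alpha(i')$ implies $\alpha'(f(i))<\alpha'(f(i'))$. Thus $\alpha$ occurs as a pattern in $\alpha'$.

There are permutations $\alpha_1,\alpha_2,\dots$, none of which occurs as a pattern in another [17]. For a set $I$ of positive integers, let $\mathcal C_I$ be the class of graphs that embed into no $G_{\alpha_i}$ with $i\in I$. This class is preserved under embeddings. Its complement is an isomorphism-closed subclass of $\mathcal H$, so it is invariant under $\equiv_1$. Moreover, $G_{\alpha_j}\in\mathcal C_I$ exactly when $j\notin I$. The classes $\mathcal C_I$ are therefore pairwise distinct.

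A GNN computes $\mathcal C_I$ as follows. The first layer outputs an integer code for $c_1(v)$. The readout of the second maps the multiset of codes to $1$ or $0$, according to membership in $\mathcal C_I$. Every node then holds the answer, so we obtain both node and graph classifiers. ∎

**Proof of Proposition 8.** Accept $(G,v)$ if there is a walk $v,u,w,x$ with $w\ne v$ such that $x$ satisfies $p_1$. This class is preserved under injective homomorphisms. Distinguishing whether $v$ itself satisfies $\Diamond p_1$ shows that it is defined by

$$(\neg\Diamond p_1\wedge\Diamond\Diamond\Diamond p_1)\ \vee\ \Diamond\Diamond^{\ge2}\Diamond p_1.$$

This formula has depth three, so its truth is determined by $c_3(v)$. A local three-layer GNN can compute integer codes of the colours and evaluate the formula in its last layer.

Now let $G$ be the path $v,u,w,x$, where $x$ satisfies $p_1$ and all other label components are zero. Then $(G,v)$ is accepted and $(G,w)$ is rejected. However, $\lambda(v)=\lambda(w)$ and $N(v)\subseteq N(w)$. So every literal, every formula $\Diamond^{\ge n}\varphi$, and every global formula that is true at $v$ is also true at $w$. The same holds for their positive Boolean combinations, and none of these defines the class. ∎

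**Proof of Proposition 9.** We follow the strategy of [19] with a different unravelling. Let $U^L(G,v)$ be the rooted tree of non-backtracking walks from $v$ of length at most $L$, each labelled as its last node.

We use two standard facts; see [12]. First, the root of $U^L(G,v)$ has colour $c_L(v)$. Indeed, by induction on $t$, a walk of length at most $L-t$ has the same colour $c_t$ as its last node. Second, $c_L(v)$ determines $U^L(G,v)$. To see this, unfold the nested multisets in $c_L(v)$, removing one occurrence of the parent's colour at each step below the root.

Let $\preceq$ denote embedding or injective homomorphism, and let $\mathcal C$ be a local $L$-layer classifier preserved under $\preceq$. Its output depends only on $c_L(v)$. By the first fact, $(G,v)\in\mathcal C$ exactly when $U^L(G,v)\in\mathcal C$. By Lemma 3, the trees of height at most $L$ in $\mathcal C$ have a finite basis. So $(G,v)\in\mathcal C$ exactly when $T\preceq U^L(G,v)$ for some tree $T$ in that basis.

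For a tree $T$ with immediate subtrees $T_1,\dots,T_n$, define

$$\varphi_T=\gamma_T\wedge\bigwedge_{\emptyset\ne I\subseteq\{1,\dots,n\}}\Diamond^{\ge|I|}\bigvee_{i\in I}\varphi_{T_i}.$$

Here $\gamma_T$ is the conjunction of the literals true at the root, restricted to positive literals in the case of injective homomorphisms. By Hall's marriage theorem, the modal conjuncts state that $\varphi_{T_1},\dots,\varphi_{T_n}$ have pairwise distinct witnesses. By induction, $\varphi_T$ holds at $(G,v)$ under the non-backtracking semantics exactly when $T\preceq U^L(G,v)$. The disjunction over the basis defines $\mathcal C$.

Conversely, the non-backtracking semantics of a formula of depth at most $L$ is its ordinary semantics on $U^L(G,v)$, with edges directed away from the root. By the second fact, its truth depends only on $c_L(v)$, so a local $L$-layer GNN computes it using integer codes. An embedding or injective homomorphism of pointed graphs induces a map of the same kind between their trees $U^L$. Preservation follows by induction on the formula. ∎
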